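# The Reach of the Davis-Wielandt Shell: Volume Bounds for Graphical Stability Conditions of MIMO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how many feedback loops are certified by Davis-Wielandt (DW) shell separation, and how many more can be certified by other separation conditions. For two independent, uniformly distributed $n$-dimensional subspaces of $\mathbb C^{2n}$, we show that the DW shells are disjoint with probability exactly $2(n^3-n+1)/\binom{2n^2}{n^2}$, which is of order $n^44^{-n^2}$. We then prove that any two measurable classes of such subspaces, with every member of one transversal to every member of the other, have product measure at most $4^{-n^2}e^{O(n\log n)}$. The small gain condition attains $4^{-n^2}$. Hence, for this distribution, no test that reads $o(n^2)$ bits from one component improves the exponent of DW separation, whatever shapes or coordinates it uses. For first-order all-pass loops with complex gain matrices, we obtain an exact counterpart: in every dimension, the small gain condition maximizes the product of Lebesgue volumes among all pairs of classes that guarantee stability.

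## I. Introduction

Graphical stability conditions decide a property of a feedback loop from separate descriptions of its two components. This makes them useful for uncertain and large-scale multi-input and multi-output (MIMO) linear time-invariant (LTI) systems. It also makes them conservative, and much recent work seeks descriptions that lose less.

Singular values give the classical small gain condition. The numerical range gives a small phase condition [4], and the scaled relative graph (SRG) combines gain with phase [5]. The Davis-Wielandt (DW) shell [2] was brought to network stability by Lestas [3]. Zhang, Yang, Ringh and Qiu [1] formulate the shell for subspaces and obtain the preceding descriptions as its projections. Extending a matrix theorem of Li, Poon and Sze [6], they prove that two shells are disjoint exactly when the subspaces stay transversal under every unitary misalignment. Later work treats uncertainty described by symmetric SRG regions [7], identifies DW separation as the most general condition with scalar multipliers [8], and applies it to decentralized certification of power systems [9].

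These comparisons are logical implications, and they leave two questions open. First, how much does the shell gain over its projections? Second, how much could be gained by giving up unitary invariance? Structured weights [10], full quadratic separators [11] and topological separators [12] all depend on coordinates, so the optimality theorem of [1] does not constrain them. We answer both questions in terms of volume. The contributions are as follows.

- We compute the exact fraction of pairs of complex subspaces whose DW shells are disjoint. It is $n^3-n+1$ times the fraction accepted by the gain conditions.
- We prove that an arbitrary pair of mutually transversal measurable classes covers at most a fraction $4^n(n!)^3\,4^{-n^2}$. No convexity, symmetry or algebraic structure is assumed, and the leading exponent is sharp. A test must therefore read at least $(2-o(1))n^2$ bits from each component to accept a fixed positive fraction of all pairs.
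- For first-order all-pass loops with complex gain matrices, we prove that the small gain condition is exactly optimal in volume. This is an inequality of Blaschke-Santaló type for the spectral radius.

The first result is in the tradition of the separation probabilities of Wendel [13] and Cover [14], and its proof uses the expected Euler characteristic method [15]. The closest relatives of the second are quadratic communication lower bounds for deciding singularity over the integers [16] and over finite fields [17]. Those bounds concern exact or randomized decisions on discrete inputs, and do not bound the volume of a transversal pair of classes over $\mathbb C$. Our proof starts from the linear programming method on Grassmannians [18], [19] and adds an induction based on right half-plane interpolation. The third result is modelled on Santaló's inequality [22]. Its proof uses a matrix form, going back to Stein's analysis on matrix spaces [24], of the singular integral of Bergman and Schiffer [23]. To our knowledge, the three results are new.

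Section II sets up the problem. Section III treats the DW shell, and Section IV treats arbitrary conditions. Section V turns to feedback stability, and Section VI concludes.

*Notation.* We write $\mathbf i=\sqrt{-1}$ and denote the closed right half-plane by $\overline{\mathbb C}_+$. For a matrix $A$, the symbols $A^{\mathsf H}$, $\|A\|$, $\|A\|_F$, $\rho(A)$ and $\operatorname{ran}A$ denote its conjugate transpose, spectral norm, Frobenius norm, spectral radius and range. The convex hull is denoted by $\mathbf{co}$, the unit sphere of $\mathbb R^3$ by $\mathbb S^2$, and the beta function by $\mathrm B$. We put $\Delta(y)=\prod_{i<j}(y_j-y_i)$ and
$$p:=n^2,\qquad C_n:=\binom{2p}{p}.$$
Classes, tests and maps are assumed to be Borel. Images of Borel sets are then measurable for the completed measures.

## II. Graphical Conditions and Their Coverage

### A. Subspaces and DW shells

Let $\mathcal G_r$ be the Grassmannian of $n$-dimensional subspaces of $\mathbb C^{2n}$. Two subspaces $\mathcal S,\mathcal T\in\mathcal G_r$ are *transversal* if $\mathcal S\cap\mathcal T=\{0\}$.

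Consider the positive feedback interconnection $G\#H$ of proper real rational $n\times n$ systems. It is internally stable if and only if the pointwise graph of $G$ and the pointwise inverse graph of $H$ are transversal at every $s\in\overline{\mathbb C}_+\cup\{\infty\}$ [1, Lem. 1]. Away from poles, these subspaces are $\{(u,G(s)u)\}$ and $\{(H(s)y,y)\}$.

The DW shell of $\mathcal S$ is the following subset of the unit ball of $\mathbb C\times\mathbb R=\mathbb R^3$:
$$\mathbf{DW}(\mathcal S)=\left\{(2u^{\mathsf H}y,\ \|y\|^2-\|u\|^2):\ (u,y)\in\mathcal S,\ \|u\|^2+\|y\|^2=1\right\}.$$

**Fact 1** ([1, Thm. V.1, Prop. 3, Lem. 3, Sec. IV]). *Let $\mathcal S,\mathcal T\in\mathcal G_r$.*

1. *The shells of $\mathcal S$ and $\mathcal T$ are disjoint if and only if their convex hulls are disjoint. This holds if and only if $(I_2\otimes U)\mathcal S$ is transversal to $\mathcal T$ for every unitary $U$.*
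2. *As $U$ ranges over the $2\times2$ unitary matrices, $\mathcal S\mapsto(U\otimes I_n)\mathcal S$ acts on shells by all rotations of $\mathbb R^3$. Moreover, $\mathbf{DW}(\mathcal S^\perp)=-\mathbf{DW}(\mathcal S)$.*
3. *The gain conditions say that a horizontal plane strictly separates the shells. For fixed $\theta$, separation of the rotated SRGs ($\theta$-SRGs) says that a plane whose normal lies in a prescribed vertical plane does so. The standard SRG is the case $\theta=0$.*

### B. Tests and certificates

Let $\mu$ be the uniform, that is, unitarily invariant, probability measure on $\mathcal G_r$. It is the law of the range of a standard complex Gaussian $2n\times n$ matrix.

**Definition 1 (Test, Certificate, Coverage).** A *test* is a set of accepted pairs $(\mathcal S,\mathcal T)$, all of which are transversal. Its *coverage* is its measure under $\mu\otimes\mu$. A *certificate* is a test of the form $\mathbf F\times\mathbf F'$.

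A certificate can be checked on each component separately. A separating plane for the shells gives a certificate, as does a fixed multiplier or any other separator. DW separation is a union of certificates with three real parameters. Almost every pair is transversal, so an exact test has coverage one.

**Fact 2** (CS decomposition of a uniform subspace; see [27, Ch. 3]). *A subspace with law $\mu$ can be generated as*
$$\mathcal S=\operatorname{ran}X,\qquad X=\begin{bmatrix}U_1(I-T)^{1/2}\\ U_2T^{1/2}\end{bmatrix},\qquad T=\operatorname{diag}(t_1,\dots,t_n).\tag{1}$$
*Here $U_1,U_2,T$ are independent, $U_1,U_2$ are Haar unitary, and $1>t_1>\dots>t_n>0$ have density proportional to $\Delta(t)^2$.*

The highest point of the shell has height $2t_1-1$. By homogeneity of $\Delta$,
$$\mathbb P(t_1\le t)=t^{p},\qquad 0\le t\le1.\tag{2}$$

**Example 1.** The small gain certificate requires one shell to lie in the open lower half-ball and the other in the open upper half-ball. By (2), its coverage is $4^{-n^2}$. By Fact 1-2), the strict passivity certificate has the same coverage.

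## III. The Coverage of the DW Shell

Let $\delta(\mathcal S,\mathcal T)$ be the Euclidean distance between the convex hulls of the two shells.

**Theorem III.1 (DW Coverage).** *Let $\mathcal S,\mathcal T$ be independent with law $\mu$. For $0<w\le1$,*
$$\mathbb P\big(\delta(\mathcal S,\mathcal T)>2(1-w)\big)=\frac{4n^3w^{2p-1}-2(n^3+n-1)w^{2p}}{C_n}.\tag{3}$$
*In particular, DW separation has coverage*
$$\frac{2(n^3-n+1)}{\binom{2n^2}{n^2}}\ \sim\ 2\sqrt\pi\,n^4\,4^{-n^2}.\tag{4}$$

**Proposition 1.** *The two gain conditions together have coverage $2/C_n$. For fixed $\theta$, $\theta$-SRG separation has coverage*
$$\pi p^2\,\mathrm B(p+\tfrac12,p+\tfrac12)\,\mathbb E|\xi+\xi'|\ \sim\ \frac{\sqrt{2\pi}\,n^{3/2}}{C_n},$$
*where $\xi,\xi'$ are the first coordinates of independent uniform unit vectors in $\mathbb R^{2n}$.*

*Proof.* Both statements are proved in Appendix A. ∎

Each additional dimension of the graphical representation thus gains a factor of order $n^{3/2}$. For $n=2$, the coverages of gain, SRG and DW separation are $1/35$, $7/72$ and $1/5$.

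**Remark III.1.** Suppose a test is unchanged when $\mathcal S$ is replaced by $(I_2\otimes U)\mathcal S$ for unitary $U$. By Fact 1-1), it accepts only pairs with disjoint shells. Hence (4) is the exact maximum coverage of all such tests.

## IV. The Coverage of an Arbitrary Certificate

We now drop the invariance assumption.

**Theorem IV.1 (Universal Bound).** *Let $\mathbf F,\mathbf F'\subseteq\mathcal G_r$ be measurable, and suppose that every $\mathcal S\in\mathbf F$ is transversal to every $\mathcal T\in\mathbf F'$. Then*
$$\mu(\mathbf F)\,\mu(\mathbf F')\ \le\ (n!)^2\prod_{k=0}^{n-1}\binom{2k+1}{k}^{-2}\ \le\ \beta_n:=4^n(n!)^3\,4^{-n^2}.\tag{5}$$
*Consequently, the supremum of the coverage of a certificate is $4^{-n^2+O(n\log n)}$.*

The proof has three parts. Transversality forces linear identities among the harmonic coefficients of the two classes. We read these identities as right half-plane zeros of a bounded analytic function. We then apply the resulting bound once for each of the $n$ harmonic indices.

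### A. Harmonic expansion

Let $P_m$ be the Legendre polynomials, with $P_m(1)=1$, and put
$$x_m:=m(m+1),\qquad \omega_j(x):=\prod_{i=0}^{j-1}(x-x_i).$$
We use the standard formulas
$$\omega_j(x_m)=\frac{(m+j)!}{(m-j)!}\quad(m\ge j),\qquad \max_{[-1,1]}|P_m^{(j)}|=P_m^{(j)}(1)=\frac{\omega_j(x_m)}{2^jj!}.\tag{6}$$

If $\mathcal S,\mathcal T$ have principal angles $\vartheta_1,\dots,\vartheta_n$, set $v_j=\cos2\vartheta_j$. Every $v\in[-1,1]^n$ occurs. The pair is transversal exactly when no $v_j$ equals $1$.

**Fact 3** (Berezin and Karpelevich [20]; see [21] for the compact case). *The space $L^2(\mathcal G_r,\mu)$ is an orthogonal sum of pairwise inequivalent irreducible $U(2n)$-modules $\mathcal H_M$. They are indexed by the $n$-element sets $M=\{m_1,\dots,m_n\}$ of nonnegative integers. The zonal spherical function of $\mathcal H_M$, normalized by $\phi_M(1,\dots,1)=1$, is*
$$\phi_M(v)=c_n\frac{\det[P_{m_i}(v_j)]}{\Delta(v)\,\Delta(x_{m_1},\dots,x_{m_n})},\tag{7}$$
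*where $c_n\neq0$ does not depend on $M$. The set $M_0=\{0,\dots,n-1\}$ corresponds to the constants. A constant multiple of the Laplacian acts on $\mathcal H_M$ as $\sum_{m\in M}x_m-\sum_{m\in M_0}x_m$.*

For smooth real functions $f,g$ on $\mathcal G_r$ with components $f_M,g_M$, define $a(M):=\langle f_M,g_M\rangle$. Then
$$a(M_0)=\int f\,d\mu\int g\,d\mu,\qquad \sum_M|a(M)|\le\|f\|_2\|g\|_2.\tag{8}$$
Applying the second bound to powers of the Laplacian of $f$ shows that $a(M)$ is summable against every power of $\max M$. Schur orthogonality gives
$$K(v):=\int_{U(2n)}f(W\mathcal S)\,g(W\mathcal T)\,dW=\sum_Ma(M)\phi_M(v).\tag{9}$$

**Lemma 1.** *Suppose that $\operatorname{supp}f\times\operatorname{supp}g$ is a certificate. For every set $L$ of $n-1$ nonnegative integers and every polynomial $r$,*
$$\sum_{m\notin L}a(L\cup\{m\})\,\frac{r(x_m)}{\prod_{i\in L}(x_m-x_i)}=0.\tag{10}$$

*Proof.* The supports are compact, so the principal angles between their members are bounded away from zero. Hence there is $\varepsilon>0$ such that $K(v)=0$ whenever $v_1>1-\varepsilon$.

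For distinct $m_1,\dots,m_n$, put
$$b(m_1,\dots,m_n):=\frac{a(\{m_1,\dots,m_n\})}{\Delta(x_{m_1},\dots,x_{m_n})},$$
and put $b=0$ otherwise. The denominator is a nonzero integer, so $b$ decreases rapidly. Expanding the determinants in (7) and (9) gives
$$\Delta(v)K(v)=c_n\sum_{m_1,\dots,m_n\ge0}b(m_1,\dots,m_n)\prod_{j=1}^nP_{m_j}(v_j).$$

Write $L=\{l_2,\dots,l_n\}$ and integrate against $\prod_{j\ge2}P_{l_j}(v_j)$ over $[-1,1]^{n-1}$. By orthogonality,
$$\sum_m b(m,l_2,\dots,l_n)P_m(v_1)=0\qquad\text{for }v_1>1-\varepsilon.$$
By (6), we may differentiate termwise $j$ times at $v_1=1$. This gives $\sum_mb(m,l_2,\dots,l_n)\,\omega_j(x_m)=0$ for every $j\ge0$.

The $\omega_j$ span all polynomials. Also, $\Delta(x_m,x_{l_2},\dots,x_{l_n})$ equals $\prod_{i\in L}(x_m-x_i)$ times a nonzero factor independent of $m$. This proves (10). ∎

### B. An interpolation bound

**Lemma 2.** *Let $k\ge0$, and let $(u_m)_{m\ge k}$ be absolutely summable. If $\sum_{m\ge k}u_m/\omega_j(x_m)=0$ for $j=1,\dots,k$, then*
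$$|u_k|\le\binom{2k+1}{k}^{-1}\sum_{m\ge k}|u_m|.$$

*Proof.* Consider the following combination of stable all-pass functions:
$$F(z):=\sum_{m\ge k}u_m\prod_{l=k+1}^m\frac{l-z}{l+z}.$$
It is analytic on $\operatorname{Re}z>0$ and bounded there by $\sum_m|u_m|$. Every term with $m>k$ vanishes at $z=k+1$, so $F(k+1)=u_k$.

At $z=j\in\{1,\dots,k\}$, the product equals $\omega_j(x_k)/\omega_j(x_m)$ by (6). Hence $F(j)=0$. Dividing $F$ by the Blaschke product $\prod_{j=1}^k(z-j)/(z+j)$ preserves analyticity and the supremum norm. Therefore
$$|u_k|\le\prod_{j=1}^k\frac{k+1-j}{k+1+j}\ \sum_m|u_m|=\frac{k!\,(k+1)!}{(2k+1)!}\sum_m|u_m|.\qquad∎$$

### C. Proof of Theorem IV.1

By inner regularity, we may assume that $\mathbf F$ and $\mathbf F'$ are compact. Transversality is an open condition, so sufficiently small closed neighborhoods of these sets still form a certificate. Choose smooth functions $0\le f,g\le1$ supported in such neighborhoods and equal to $1$ on $\mathbf F$ and $\mathbf F'$, respectively. Define
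$$S_k:=\sum_{M\supseteq\{0,\dots,k-1\}}|a(M)|,\qquad k=0,\dots,n.$$
By (8), $S_0\le\|f\|_2\|g\|_2$ and $S_n=\int f\,d\mu\int g\,d\mu$.

Fix $k<n$ and a set $L'$ of $n-k-1$ integers greater than $k$. Put $L=\{0,\dots,k-1\}\cup L'$. For $m\ge k$, let $u_m=a(L\cup\{m\})$ if $m\notin L'$, and let $u_m=0$ otherwise.

For $1\le j\le k$, apply Lemma 1 with
$$r(x)=\prod_{i\in L,\ i\ge j}(x-x_i).$$
The quotient in (10) becomes $1/\omega_j(x_m)$, so the hypothesis of Lemma 2 holds. Thus
$$|a(\{0,\dots,k\}\cup L')|\le\binom{2k+1}{k}^{-1}\sum_{m\ge k,\ m\notin L'}|a(L\cup\{m\})|.$$

Now sum over $L'$. The left sides add up to $S_{k+1}$. On the right, each $M\supseteq\{0,\dots,k-1\}$ occurs at most $n-k$ times, since $m$ is one of its remaining $n-k$ elements and determines $L'$. Hence
$$S_{k+1}\le(n-k)\binom{2k+1}{k}^{-1}S_k.$$
Iterating this inequality gives
$$\int f\,d\mu\int g\,d\mu\le n!\prod_{k=0}^{n-1}\binom{2k+1}{k}^{-1}\|f\|_2\|g\|_2.$$

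As the neighborhoods shrink, $f$ and $g$ converge in $L^2$ to the indicator functions of $\mathbf F$ and $\mathbf F'$. This proves the first inequality in (5). The second follows from
$$\binom{2k+1}{k}=\frac12\binom{2k+2}{k+1}\ge\frac{4^k}{\sqrt{k+1}}.$$
Example 1 supplies the lower bound $4^{-n^2}$ on the supremum. ∎

### D. Consequences for graphical representations

**Corollary 1.**

1. *If a test depends on $\mathcal S$ only through a label taking at most $2^b$ values, then its coverage is at most $2^b\beta_n$. The test may depend arbitrarily on $\mathcal T$.*
2. *Let $\Gamma,\Gamma'$ assign to each subspace a nonempty compact convex subset of the unit ball of $\mathbb R^d$. Suppose that $\Gamma(\mathcal S)\cap\Gamma'(\mathcal T)=\emptyset$ implies transversality. For $0<\eta\le1$, the test $\operatorname{dist}(\Gamma(\mathcal S),\Gamma'(\mathcal T))\ge\eta$ has coverage at most $(1+10/\eta)^{d+1}\beta_n$.*

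*Proof.* For 1), the accepted pairs with a given label form a certificate.

For 2), an accepted pair admits a unit vector $q$ and a number $c\in[-1,1]$ with $q\cdot x\le c-\eta/2$ on $\Gamma(\mathcal S)$ and $q\cdot x\ge c+\eta/2$ on $\Gamma'(\mathcal T)$. Fix $\eta/5$-nets of the unit sphere and of $[-1,1]$, with at most $(1+10/\eta)^d$ and $1+10/\eta$ points. After $q$ and $c$ are rounded to these nets, the hyperplane still separates the two sets strictly. Each rounded hyperplane defines a certificate, and these certificates cover the test. ∎

**Remark IV.1.** By (3), the DW shell read with tolerance $\eta=n^{-2}$ retains at least a quarter of the coverage (4). At this tolerance, a convex representation of dimension $d=o(n^2/\log n)$ therefore improves on the three-dimensional shell by a factor of at most $e^{o(n^2)}$. Part 1) also applies to nonconvex pictures drawn with $b$ black or white pixels. Any fixed positive coverage requires $b\ge2n^2-O(n\log n)$.

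## V. Limits of Graphical Stability Analysis

A *stability certificate* is a pair of classes $\mathbf G,\mathbf H$ of proper systems such that $G\#H$ is internally stable for all $G\in\mathbf G$ and $H\in\mathbf H$. Membership may depend on the entire transfer matrix.

### A. A bound from a single frequency

**Corollary 2.** *Let $G,H$ be independent random proper real rational $n\times n$ systems whose pointwise graphs at some fixed $s_0\in\overline{\mathbb C}_+$ have law $\mu$. Every stability certificate satisfies*
$$\mathbb P(G\in\mathbf G,\ H\in\mathbf H)\le\beta_n.$$

*Proof.* The graphs at $s_0$ of the members of $\mathbf G$ and the inverse graphs at $s_0$ of the members of $\mathbf H$ form a certificate. Exchanging input and output preserves $\mu$, so Theorem IV.1 applies. ∎

For example, the hypothesis holds at $s_0=\mathbf i$ for systems $(N_0+sN_1)(D_0+sD_1)^{-1}$ whose four coefficient matrices have independent standard real Gaussian entries.

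### B. An exact bound for all-pass loops

For $A,B\in\mathbb C^{n\times n}$, consider
$$G(s)=\frac{1-s}{1+s}\,A,\qquad H(s)=B.\tag{11}$$
These become real systems when $\mathbb C^n$ is identified with $\mathbb R^{2n}$. The loop is internally stable if and only if $\det(I-zAB)\ne0$ for $|z|\le1$, that is, $\rho(AB)<1$.

Let $\operatorname{vol}$ be Lebesgue measure on $\mathbb C^{n\times n}$. By Hua's formula [26],
$$\kappa_n:=\operatorname{vol}\{A:\|A\|<1\}=\pi^{n^2}\prod_{j=0}^{n-1}\frac{j!}{(n+j)!}.\tag{12}$$

**Theorem V.1 (Optimality of Small Gain).** *Let $\mathbf F,\mathbf F'\subseteq\mathbb C^{n\times n}$ be measurable sets of positive volume. If $\rho(AB)<1$ for all $A\in\mathbf F$ and $B\in\mathbf F'$, then*
$$\operatorname{vol}(\mathbf F)\operatorname{vol}(\mathbf F')\le\kappa_n^2.$$
*Equality holds for the small gain certificate $\mathbf F=\mathbf F'=\{A:\|A\|<1\}$.*

*Proof.* See Appendix B. ∎

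**Example 2.** Fix $\gamma>1$, and let $A,B$ in (11) be independent and uniform on the spectral norm ball of radius $\sqrt\gamma$. By Theorem V.1, the largest probability covered by a stability certificate is exactly $\gamma^{-2n^2}$. As in Corollary 1-1), a sufficient stability condition that reads $b$ bits from $A$ holds with probability at most $2^b\gamma^{-2n^2}$.

Nevertheless, most of these loops are stable when $\gamma<2$. A uniform element of the unit ball is an $n\times n$ corner of a Haar unitary matrix of size $2n$. For the product of two independent such corners, the squared eigenvalue moduli are distributed, as an unordered collection, like $Y_kY_k'$, $k=1,\dots,n$. Here all variables are independent, and $Y_k,Y_k'$ have the $\operatorname{Beta}(k,n)$ law [28], [29].

Each of these beta variables is stochastically at most a $\operatorname{Beta}(n,n)$ variable, which concentrates exponentially at $1/2$. Together with the term $k=n$, this gives $\rho(AB)\to\gamma/2$ in probability.

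Thus, for $1<\gamma<2$, the loop is stable with probability tending to one. Yet every sufficient condition that reads $o(n^2)$ bits from one component holds with probability tending to zero.

## VI. Conclusions

For uniformly distributed complex subspaces, we have computed the exact coverage of DW separation and compared it with the gain and SRG conditions. Its exponent is also the best possible for any union of $e^{o(n^2)}$ certificates, including nonconvex and coordinate-dependent ones. For all-pass loops with complex gains, a single small gain certificate is exactly optimal in volume.

These results concern the stated measures. They do not exclude larger improvements on structured families of systems, and they do not treat real subspaces. We also do not know whether the factor $4^n(n!)^3$ in (5) can be replaced by $1$.

## Appendix A: Proofs of Theorem III.1 and Proposition 1

For $q=(\zeta,\nu)\in\mathbb C\times\mathbb R$, put
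$$E(q)=\begin{bmatrix}-\nu I&\bar\zeta I\\ \zeta I&\nu I\end{bmatrix}.$$
If $X$ is an isometry with range $\mathcal S$, the support function of the shell is $h_{\mathcal S}(q)=\lambda_{\max}(X^{\mathsf H}E(q)X)$. Define
$$f:=\tfrac12(h_{\mathcal S}+h_{\mathcal T^\perp})\quad\text{on }\mathbb S^2.$$
By Fact 1-2), $f$ is the support function of $D:=\frac12(\mathbf{co}\,\mathbf{DW}(\mathcal S)-\mathbf{co}\,\mathbf{DW}(\mathcal T))$. Its two summands are independent and identically distributed, and its law is rotation invariant. For $u\le0$,
$$\delta(\mathcal S,\mathcal T)>-2u\iff\min f<u.\tag{13}$$
Let $e=(0,1)$ be the north pole. Gradients and Hessians are taken on $\mathbb S^2$.

*Step 1: Almost surely, $f$ is smooth.* It suffices to show that the largest eigenvalue of $X^{\mathsf H}E(q)X$ is simple for all $q\in\mathbb S^2$. This is trivial for $n=1$.

Let $n\ge2$ and first take $q=e$. If $\mathcal S$ is the graph of a matrix, the largest eigenvalue is repeated exactly when the largest singular value is repeated. This condition has real codimension three. If $\mathcal S$ is not a graph, repetition requires the upper block of $X$ to have nullity at least two, which has real codimension eight.

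By rotation, the exceptional subspaces have codimension at least three for each fixed $q$. The exceptional pairs $(q,\mathcal S)$ form a semialgebraic set. Since $q$ has two parameters, the projection of this set to $\mathcal G_r$ has measure zero.

*Step 2: Gauss-Bonnet.* A smooth support function satisfies $\operatorname{Hess}f+fI\succeq0$. Thus $\operatorname{Hess}f\succ0$ wherever $f<0$.

If $q$ is a critical point with $f(q)<0$, then the support point $f(q)q$ belongs to $D$. Hence $f(q')\ge f(q)\,q\cdot q'>f(q)$ for $q'\ne q$, and $q$ is the unique minimizer. Every $u\in(\min f,0)$ is therefore a regular value.

For such $u$, the set $\{f\le u\}$ is the intersection of $\mathbb S^2$ with the convex cone $\{q:h_D(q)+|u|\|q\|\le0\}$, where $h_D$ is the support function of $D$ on $\mathbb R^3$. It lies in an open hemisphere, so it is a disc with smooth boundary. Let $\tau$ be a unit tangent vector orthogonal to $\nabla f$. For $u<0$ with $u\ne\min f$, the Gauss-Bonnet formula reads
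$$2\pi\,\mathbf 1_{\{\min f<u\}}=\operatorname{area}\{f<u\}+\int_{\{f=u\}}\frac{\operatorname{Hess}f(\tau,\tau)}{\|\nabla f\|}\,d\ell.$$

Multiply by a smooth $\psi(u)\ge0$ with compact support in $(-1,0)$, integrate in $u$, and use the coarea formula. All integrands are nonnegative, so we may take expectations under the integrals. Rotation invariance gives
$$\int\psi(u)\,\mathbb P(\min f<u)\,du=2\int\psi(u)\,\mathbb P(f(e)<u)\,du+2\,\mathbb E\big[\psi(f)\operatorname{Hess}f(\tau,\tau)\big].\tag{14}$$
Here and below, functions inside expectations are evaluated at $e$.

*Step 3: A symmetry of the Hessian.* Use the representation (1), and put
$$W=U_1^{\mathsf H}U_2,\qquad Z=(I-T)^{1/2}WT^{1/2},\qquad \nu_j=2t_j-1.$$
For $q=(\zeta,\sqrt{1-|\zeta|^2})$,
$$X^{\mathsf H}E(q)X=\sqrt{1-|\zeta|^2}\,\operatorname{diag}(\nu_j)+\bar\zeta Z+\zeta Z^{\mathsf H}.$$
Second-order perturbation of the simple eigenvalue $\nu_1$ gives
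$$h_{\mathcal S}(q)=\nu_1+2\operatorname{Re}(\bar\zeta Z_{11})-\frac{\nu_1}2|\zeta|^2+\sum_{j\ge2}\frac{|\bar\zeta Z_{1j}+\zeta\bar Z_{j1}|^2}{\nu_1-\nu_j}+O(|\zeta|^3).\tag{15}$$
The coordinate $\zeta$ agrees with normal coordinates at $e$ to second order.

Replace $W$ by $W(1\oplus-I_{n-1})$. This preserves the law of $(W,T)$, fixes the first column of $Z$, and changes the sign of $Z_{1j}$ for $j\ge2$. It therefore fixes the constant and linear terms of (15), and replaces the quadratic term $Q(\zeta)$ by $Q(\mathbf i\zeta)$.

Make the same replacement for $\mathcal T^\perp$. Then $f(e)$ and $\nabla f(e)$ are unchanged, while $\operatorname{Hess}f(e)$ is rotated through a right angle. Consequently,
$$2\,\mathbb E\big[\psi(f)\operatorname{Hess}f(\tau,\tau)\big]=\mathbb E\big[\psi(f)\operatorname{tr}\operatorname{Hess}f\big]=-\mathbb E\big[\psi'(f)\|\nabla f\|^2\big].\tag{16}$$
The last equality follows from integration by parts on $\mathbb S^2$ and rotation invariance.

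*Step 4: Evaluation.* We have $f(e)=t+t'-1$, where $t,t'$ are independent with density $pt^{p-1}$ by (2). By (15),
$$\nabla f(e)=\sqrt{t(1-t)}\,W_{11}+\sqrt{t'(1-t')}\,W'_{11}.\tag{17}$$
The entries $W_{11},W'_{11}$ are independent of each other and of $t,t'$. They have mean zero and second absolute moment $1/n$.

Set $w=1+u\in(0,1]$. Then
$$\mathbb P(f(e)<u)=\int_0^wpt^{p-1}(w-t)^p\,dt=\frac{w^{2p}}{C_n}.\tag{18}$$
The density of $t+t'$ weighted by $\|\nabla f(e)\|^2$ is
$$J(w)=\frac{2p^2}{n}\int_0^wt^p(1-t)(w-t)^{p-1}dt=\frac{2n}{C_n}\Big(w^{2p}-\frac{p+1}{2p+1}w^{2p+1}\Big).$$
The right side of (16) equals $\int\psi(u)J'(1+u)\,du$. Since $\psi$ is arbitrary, (14) gives
$$\mathbb P(\min f<w-1)=\frac{2w^{2p}}{C_n}+J'(w)$$
for almost every $w\in(0,1)$. The left side is left-continuous and the right side is continuous, so equality holds on $(0,1]$. By (13), this is (3). Setting $w=1$ and using Fact 1-1) and Stirling's formula gives (4). This proves Theorem III.1.

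*Step 5: Gain and SRG.* The gain conditions are the disjoint events $f(e)<0$ and $f(-e)<0$. Each has probability $1/C_n$ by (18).

By Fact 1-3), $\theta$-SRG separation means that $f$ is negative somewhere on a fixed great circle $\mathbb O$ through $e$. The argument of Step 2, applied in the plane of $\mathbb O$, shows that $f$ takes each value in $(\min_{\mathbb O}f,0)$ exactly twice on $\mathbb O$. Let $\dot f$ be the derivative along $\mathbb O$. The change of variables formula and rotation invariance give
$$2\int\psi(u)\,\mathbb P(\min\nolimits_{\mathbb O}f<u)\,du=2\pi\,\mathbb E\big[\psi(f)\,|\dot f|\big].$$

Hence $\mathbb P(\min_{\mathbb O}f<w-1)$ is $\pi$ times the density of $t+t'$ weighted by $|\dot f(e)|$, which is continuous in $w$. At $w=1$ we have $t'=1-t$, so the two square roots in (17) coincide. The weighted density there is
$$p^2\,\mathrm B(p+\tfrac12,p+\tfrac12)\,\mathbb E|\xi+\xi'|.$$

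Finally, $\mathrm B(p+\frac12,p+\frac12)\sim1/(pC_n)$. The variable $\sqrt n(\xi+\xi')$ has variance one and converges in law to a standard normal variable, so $\mathbb E|\xi+\xi'|\sim\sqrt{2/(\pi n)}$. This proves Proposition 1. ∎

## Appendix B: Proof of Theorem V.1

Normalize the Fourier transform on $\mathbb C^{n\times n}$ by
$$\hat\Phi(\Xi)=\int\Phi(A)\,e^{-2\pi\mathbf i\operatorname{Re}\operatorname{tr}(A\Xi^{\mathsf H})}\,dA.$$
For a Schwartz function $\Phi$ and $\operatorname{Re}z>-1$, define
$$\mathcal Z(\Phi,z)=\int\Phi(A)\left(\frac{\overline{\det A}}{|\det A|}\right)^{2n}|\det A|^{2z}\,dA.$$

**Fact 4** (Local functional equation [25, Sec. 8]; see also [24]). *The function $\mathcal Z(\Phi,\cdot)$ extends meromorphically to $\mathbb C$. There is a meromorphic function $\chi$, independent of $\Phi$, such that*
$$\mathcal Z(\hat\Phi,z)=\chi(z)\,\mathcal Z(\Phi,-n-z).$$

**Lemma 3.** *Let $f,g\in L^2(\mathbb C^{n\times n})$ have compact supports. Suppose that $C-A$ is nonsingular for all $A\in\operatorname{supp}f$ and $C\in\operatorname{supp}g$. Then*
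$$\left|\iint\frac{f(A)\,g(C)}{\det(C-A)^{2n}}\,dA\,dC\right|\le\kappa_n\|f\|_2\|g\|_2.$$

*Proof.* We first compute $|\chi(0)|$. Let $\Phi_0(A)=(\det A)^{2n}e^{-\pi\|A\|_F^2}$. Its polynomial factor is harmonic and homogeneous of even degree, so $\hat\Phi_0=\pm\Phi_0$ by Hecke's identity. The moment formula for a complex Gaussian determinant gives
$$\mathcal Z(\Phi_0,z)=\pi^{-n(n+z)}\prod_{j=1}^n\frac{\Gamma(n+z+j)}{\Gamma(j)}.$$
This equals $1$ at $z=-n$, and it equals $1/\kappa_n$ at $z=0$ by (12). Thus $\chi$ is analytic at $0$ and $|\chi(0)|=1/\kappa_n$.

By mollification, we may assume that $f$ and $g$ are smooth. Then $\Phi(Y)=\int f(A)g(A+Y)\,dA$ is smooth, with compact support in the nonsingular matrices. Hence $\mathcal Z(\Phi,z)$ is given by its defining integral for all $z$, and the double integral in the lemma is $\mathcal Z(\Phi,-n)$. Fact 4, the Cauchy-Schwarz inequality and Plancherel's theorem give
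$$|\mathcal Z(\Phi,-n)|=\kappa_n|\mathcal Z(\hat\Phi,0)|\le\kappa_n\|\hat\Phi\|_1\le\kappa_n\|f\|_2\|g\|_2.\qquad∎$$

We now prove the theorem. By inner regularity, we may assume that $\mathbf F,\mathbf F'$ are compact and that $\mathbf F'$ consists of nonsingular matrices. Replacing $\mathbf F$ by $\bigcup_\varphi e^{\mathbf i\varphi}\mathbf F$ preserves compactness and the hypothesis, and does not reduce the volume. We may therefore assume that $\mathbf F$ is invariant under unimodular scalars.

For $A\in\mathbf F$ and $B\in\mathbf F'$, the function $z\mapsto\det(I-zAB)^{-2n}$ is analytic on a neighborhood of the closed unit disc. Its mean over the unit circle is therefore $1$. By the invariance of $\mathbf F$,
$$\int_{\mathbf F'}\int_{\mathbf F}\det(I-AB)^{-2n}\,dA\,dB=\operatorname{vol}(\mathbf F)\operatorname{vol}(\mathbf F').\tag{19}$$

Substitute $B=C^{-1}$, for which $dB=|\det C|^{-4n}dC$. The left side of (19) becomes the double integral of Lemma 3 with
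$$f=\mathbf 1_{\mathbf F},\qquad g(C)=\mathbf 1_{\mathbf F'}(C^{-1})\,\big(\overline{\det C}\big)^{-2n}.$$
The support condition holds because $C-A=(I-AB)C$. Also, $\|f\|_2^2=\operatorname{vol}(\mathbf F)$ and $\|g\|_2^2=\operatorname{vol}(\mathbf F')$. Lemma 3 now gives
$$\operatorname{vol}(\mathbf F)\operatorname{vol}(\mathbf F')\le\kappa_n\sqrt{\operatorname{vol}(\mathbf F)\operatorname{vol}(\mathbf F')},$$
which is the claimed inequality. The small gain certificate attains equality by (12). ∎
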